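# Maximum Coverage of Link Indices Loses a Worst-Case Factor of Exactly Three in Tracking Symmetric Markov Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Anandkumar and Agrawal proposed tracking a dynamic network by sampling, at each step, the K nodes whose links carry the largest total Whittle index. We determine the worst case of this rule for independent symmetric ON-OFF links, and show that changing the index cannot improve it. For every positive index that depends only on a link's flip probability and the time since its last observation, and every ρ < 3, there is a bipartite network on which the long-run tracking error exceeds ρ times the optimum. Conversely, exact maximum coverage of the Whittle indices is within a factor 3 of the optimal long-run error on every network of symmetric links. The factor 3 also holds under every discount factor if the initial states are known, and it is tight as the discount factor tends to one. The construction for this last claim shows that the Kuhn–Tucker probe scheduler of Cohen et al., conjectured to be 2-approximate, has worst-case ratio exactly 3.**

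***Index Terms*—Node sampling, Whittle index, maximum coverage, lower bounds, probe scheduling.**

## I. Introduction

A monitor that queries a node of a dynamic network learns the states of all links at that node. Each link can be refreshed from either end, so the sampling decisions do not separate across links. He, Anandkumar and Agrawal [1] handle this coupling by giving each link its Whittle index [2] and choosing the nodes that cover the most index. They suggest the same recipe for sampling general subgraphs.

The recipe has no performance guarantee in [1]. Its simulated accuracy falls short of a linear programming bound, and it is left undecided whether the policy or the bound is responsible. This leads to two questions. How much can the recipe lose? Would a better link index remove the loss?

### A. Approach & Contributions

We measure a policy by its tracking error, the expected number of wrongly estimated links. Minimizing it is equivalent to maximizing the accuracy used in [1]. A link is *symmetric* if it leaves both states with the same probability.

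- *A lower bound for every index:* No positive function of a link's flip probability and age gives a worst-case long-run ratio below 3 (Theorem 1). The function need not be monotone or computable. Coverage may be exact or greedy, and ties may be broken in any way. Roughly, an index that grows slower than the square of the age starves low-degree nodes, and any other index can be trapped on the wrong side of a complete bipartite graph.

- *A matching guarantee:* For symmetric links, exact maximum coverage of the Whittle indices has ratio at most 3 on every graph and for every budget (Theorem 2). This holds for the long-run error, and for the discounted error from known initial states. An age-based variant has long-run ratio at most 6 for asymmetric links with nonnegative correlation (Corollary 1).

- *Tightness from known states:* A second construction shows that 3 is also the best constant valid for all discount factors (Theorem 4). It disproves a conjecture of Cohen et al. [3] on probe scheduling, for which we find the exact constant (Theorem 3).

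Three limitations should be noted. Theorem 1 concerns indices that, like those of [1], do not see the topology. We do not bound the policy of [1] on asymmetric links. Finally, our tight examples use slowly changing links, so a factor 3 in error is compatible with the small gaps in accuracy reported in [1].

### B. Related Work

Tripathi and Modiano [4] derive the Whittle index for costs that depend on the age of an observation, and Chen, Liew and Shao [5] prove average-cost indexability for concave penalties of a binary belief. In both models a sample refreshes one source. The same is true of the restless bandit approximations of Guha, Munagala and Shi [6].

The closest work is on costs linear in the age. Cohen et al. [3] schedule tests that cover overlapping sets of elements. They obtain a factor 2 by randomizing according to a convex program that depends on the whole set system. They also propose covering the largest weighted sum of squared ages, and conjecture a factor 2 for this rule [3, Sec. 6]. Kadota, Sinha and Modiano [7] prove a factor 4 for a quadratic max-weight rule, and Tripathi and Modiano [8] extend max-weight analysis to overlapping sources. Our upper bounds borrow from this literature the comparison of the chosen action with an average of other actions. The new ingredient is a sharp single-link inequality that allows concave costs and discounting.

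Mahmoody, Kornaropoulos and Upfal [9] show that myopic probing can starve slow sources, and Lemma 5 develops this effect for arbitrary indices. Luring a greedy rule to the wrong side of a bipartite graph is a classical device in one-shot covering problems; see [10] for the min-sum setting. Here the trap must hold forever, against an arbitrary index. We know of no earlier tight ratio for the rules of [1] or [3].

Sections II and III give the model and two basic lemmas. Section IV proves the lower bound and Section V the guarantee. Section VI treats known initial states, and Section VII closes with open questions.

## II. Problem Formulation

### A. Links and Ages

The base network is a simple graph $G=(V,E)$. Link $e$ flips its binary state at each step with known probability $p_e\in(0,1)$, independently of the other links. At each time $t\ge1$, a policy samples at most $K$ nodes and observes their links. Policies may be adaptive and randomized.

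The *age* $a_e(t)$ is $t$ minus the last time before $t$ at which $e$ was observed. An observed link is estimated correctly. For an unobserved link of age $a$ and flip probability $p$, the maximum a posteriori (MAP) estimate has conditional error probability

$$c_p(a)=\tfrac12(1-\lambda^a),\qquad \lambda=|1-2p|. \tag{1}$$

We set $c_p(0)=0$ and $c_p(\infty)=1/2$. The function $c_p$ is nondecreasing and concave. For $p\le1/2$,

$$pa-p^2a^2\le c_p(a)\le pa. \tag{2}$$

In the *equilibrium start*, used in the simulations of [1], all initial beliefs are $1/2$ and all ages are $\infty$. In the *known start*, the states at time 0 are given, so all ages at time 1 equal 1.

### B. Tracking Error

For $\beta\in(0,1]$, let

$$C_{\beta,T}(\pi)=\mathbb E_\pi\sum_{t=1}^T\beta^{t-1}\sum_{e\text{ unobserved at }t}c_{p_e}(a_e(t)).$$

For $\beta<1$, the reward of [1] equals $|E|/(1-\beta)-C_{\beta,\infty}(\pi)$. The long-run error is $\bar C(\pi)=\limsup_T C_{1,T}(\pi)/T$, and $\bar C^*=\inf_\pi\bar C(\pi)$.

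### C. Index-Based Policies

**Definition 1.** A *link index* $\phi$ assigns a real number $\phi_p(a)>0$ to each flip probability $p$ and age $a\in\{1,2,\dots,\infty\}$. A *$\phi$-policy* gives link $e$ the weight $\phi_{p_e}(a_e(t))$ and samples $K$ nodes in one of two ways:

- *Exact coverage* maximizes the total weight of the covered links.
- *Greedy coverage* repeatedly adds a node that covers the most uncovered weight.

Ties are broken arbitrarily.

These are the two versions of Algorithm 2 in [1], with a general index. The myopic index is $\phi_p=c_p$.

## III. Preliminaries

### A. The Whittle Index

We drop the subscript $p$ when discussing one link.

**Lemma 1.** The Whittle index of a symmetric link of age $a$ is

$$W(a)=\sum_{0\le j<a}\beta^j\,(c(a)-c(j)). \tag{3}$$

*Proof:* For $\beta=1$, this is [4, Eq. (7)] with $f(j)=c(j-1)$, and its limit when $a=\infty$.

Let $\beta<1$. A subsidy $m$ for passivity is equivalent to a price $m$ per sample. Costs depend only on ages, so the optimal cost from a sampling instant onward is

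$$J=\inf_{n\ge1}\frac{m+\sum_{j<n}\beta^jc(j)}{1-\beta^n}.$$

At age $a$, sampling now costs $J$. Waiting $k\le\infty$ steps costs

$$J+\sum_{j<k}\beta^j\big(c(a+j)-(1-\beta)J\big).$$

Since $c$ is nondecreasing, passivity is optimal exactly when $c(a)\le(1-\beta)J$. This says that $m\ge\sum_{j<n}\beta^j(c(a)-c(j))$ for all $n$. The supremum over $n$ is (3). ∎

Note that $0<c(a)\le W(a)\le W(\infty)=1/(2(1-\beta\lambda))$. We write $\pi^W$ for exact coverage of the Whittle indices. For the long-run error it uses $\beta=1$.

### B. A Selection Rule

The *weight of a node* is the total weight of its links.

**Lemma 2.** Let $U$ consist of at least $K$ pairwise nonadjacent nodes of equal weight, each strictly heavier than every node outside $U$. Then every $\phi$-policy samples $K$ nodes of $U$.

*Proof:* A node set covers at most the sum of its node weights, with equality for subsets of $U$. This settles exact coverage. Under greedy coverage, choosing a node of $U$ leaves the rest of $U$ unchanged and increases no other weight. ∎

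## IV. A Lower Bound for Every Link Index

The basic obstruction is easy to see. Take $K=1$ and a complete bipartite graph of slow identical links, with sides of sizes $n$ and $L$. Suppose the policy is cycling through the side of size $L$. The next node in the cycle has weight $n\phi(L)$, while each node on the other side has weight $\phi(1)+\dots+\phi(L)$.

For the undiscounted Whittle index, $\phi(a)\approx p\,a(a+1)/2$, so the cycle persists whenever $L<3n-2$. Its error is about $(L-1)/(n-1)$ times that of cycling through the side of size $n$.

We must extend this to all indices and reach the cycle from the equilibrium start, which is used throughout this section. Fix a link index $\phi$ and $\rho\in[1,3)$. We derive a contradiction from the following assumption.

> $(*)$ On every bipartite network with at most two flip probabilities, and for every $K$, some $\phi$-policy has $\bar C\le\rho\,\bar C^*$.

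### A. The Index of a Very Slow Link

**Lemma 3.** Under $(*)$:

(a) $\liminf_{q\to0}\phi_q(\infty)>0$.

(b) $\lim_{q\to0}\phi_q(a)=0$ for every finite $a$.

*Proof:* Let $K=1$. Take an isolated *reference link* with flip probability $1/4$, together with any fixed bipartite graph whose links have flip probability $q$.

Then $\bar C^*\to0$ as $q\to0$. Indeed, sample the reference link except for one sweep of the other nodes every $R$ steps, and let $q\to0$ and then $R\to\infty$. A link that is never observed costs $1/2$ per step. So by $(*)$, for small $q$ it is impossible that every $\phi$-policy leaves some link unobserved forever.

(a) Let the fixed graph be a single link. If $\phi_q(\infty)<\min\{\phi_{1/4}(\infty),\phi_{1/4}(1)\}$, this link is never observed. Hence the reverse inequality holds for all small $q$.

(b) Suppose that $L$ is the least age for which the claim fails. By (a), there are $\eta>0$ and a sequence $q\to0$ along which

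$$\phi_q(L)\ge\eta,\qquad \phi_q(\infty)\ge\eta,\qquad \phi_q(a)<\eta\quad(a<L).$$

Let the fixed graph consist of $L$ stars with $D\ge2$ links each, where $D\eta>\phi_{1/4}(\infty)$. In each of the first $L$ steps, a previously unsampled center is chosen. At every later step exactly one star has age $L$, and its center is chosen. The reference link is never observed, a contradiction. ∎

A bundle of very slow links therefore attracts the policy once and is negligible afterwards, provided it keeps being observed. We use such bundles to set the trap.

### B. Fast Growth Leads to a Trap

**Lemma 4.** Assume $(*)$. Let $p<1/2$ and $L\ge2$, and suppose that $\phi_p(L)>\phi_p(a)$ for all $a<L$. Put $\nu=\sum_{a=1}^L\phi_p(a)/\phi_p(L)$. Then

$$\frac1L\sum_{a<L}c_p(a)\le\frac{\rho p}{2}\Big(\nu-\frac1\nu\Big). \tag{4}$$

*Proof:* Choose positive integers $n,K$ with $x:=n/K>\nu$, and note that $\nu>1$. Join each node of a set $X$ of size $n$ to each node of a set $Y$ of size $KL$ by a link with flip probability $p$. Attach to each node of $Y$ a bundle of $D$ pendant links with flip probability $q$. The network is bipartite.

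Let $\Phi=\max\{\phi_p(L),\phi_p(\infty)\}$. By Lemma 3(a), we can fix $D$ so that $D\phi_q(\infty)>1+(n+KL)\Phi$ for all small $q$. By Lemma 3(b), $\epsilon_q:=D\max_{a\le L}\phi_q(a)\to0$. Take $q$ small. A pendant leaf is always lighter than its neighbor.

*The first $L$ steps.* The unsampled nodes of $Y$ have equal weight, greater than $D\phi_q(\infty)$. A sampled node of $Y$ has weight at most $n\Phi+\epsilon_q$, and a node of $X$ has weight at most $KL\Phi$. By Lemma 2, each step samples $K$ new nodes of $Y$.

*Later steps.* Inductively, $Y$ consists of $L$ groups of $K$ nodes, with ages $1,\dots,L$. The nodes of the oldest group have equal weight, greater than $n\phi_p(L)$. Every other node of $Y$ has weight at most

$$n\max_{a<L}\phi_p(a)+\epsilon_q<n\phi_p(L).$$

Every node of $X$ has weight $K\nu\phi_p(L)<n\phi_p(L)$. So the oldest group is sampled and the cycle continues. Under every $\phi$-policy, each $X$–$Y$ link thus has long-run error equal to the left side of (4).

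*A better policy.* Go through $X$ cyclically, $K$ nodes per step. Each $X$–$Y$ link is unobserved in a fraction $1-1/x$ of the steps. The gaps between its observations are at most $\lceil x\rceil$, so its mean age over those steps is at most $(x+1)/2$. By (2), its long-run error is at most

$$p\Big(1-\frac1x\Big)\frac{x+1}2=\frac p2\Big(x-\frac1x\Big).$$

To serve the pendant links, replace $L$ consecutive steps out of every $R$ by a sweep of $Y$. This adds $O(1/R)$ to the error on the $X$–$Y$ links. The error on the pendant links tends to 0 as $q\to0$.

Apply $(*)$, and let $q\to0$ and then $R\to\infty$. This gives (4) with $x$ in place of $\nu$. Finally let $x\downarrow\nu$ through the rationals. ∎

### C. Slow Growth Leads to Starvation

**Lemma 5.** Assume $(*)$. Let $N\ge2$ be an integer, $b=1080$, $A=bN$ and $p\le1/(2A)$. Then

$$\max_{a\le A}\phi_p(a)\ge N^2\phi_p(1).$$

*Proof:* Suppose not. Take $K=1$, a star with $N^2$ links, and $N$ isolated links, all with flip probability $p$. Sampling the center at odd times and the isolated links cyclically at even times shows that $\bar C^*\le\frac32N^2p$. By (2), $c_p(a)\ge\frac p2\min(a,A)$.

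Consider any run of a $\phi$-policy over $T$ steps. Let $\mathcal C$ be the sum of the conditional errors (1), and let $Z$ be the number of samples of isolated links. A leaf of the star is never sampled. Call a maximal interval of samples of isolated links an *excursion*.

An excursion that starts after time 1 starts when the center has weight $N^2\phi_p(1)$. Its first link must therefore have age greater than $A$. Unless this is the link's first observation, it has accumulated error at least $pA^2/4$ since the previous one. Hence there are at most $N+1+4\mathcal C/(pA^2)$ excursions.

At every step of an excursion after its first $b$ steps, the star contributes error at least $N^2pb/2$. Therefore

$$Z\le b(N+1)+\frac{4b\,\mathcal C}{pA^2}+\frac{2\,\mathcal C}{N^2pb}=b(N+1)+\frac{\mathcal C}{180N^2p}.$$

There are $NT$ pairs consisting of an isolated link and a time. For at most $20NZ$ of them, the link is observed or has age below $20N$. Each remaining pair contributes at least $10Np$. Thus

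$$\mathcal C\ge10N^2p\,(T-20Z)\ge10N^2p\,T-\tfrac{10}9\,\mathcal C-O(1),$$

where the last term does not depend on $T$ or on the run. It follows that $\bar C\ge\frac{90}{19}N^2p>\frac92N^2p\ge3\bar C^*$, contradicting $(*)$. ∎

### D. The Lower Bound

**Theorem 1.** Let $\phi$ be any link index and let $\rho<3$. There are a bipartite network of symmetric links with at most two flip probabilities, and a budget $K$, such that from the equilibrium start every $\phi$-policy has $\bar C>\rho\,\bar C^*$.

*Proof:* We may take $\rho\ge1$. Suppose that $(*)$ holds, and fix $\sigma\in(\rho,3)$. Given $N\ge2$, let $A=1080N$. Choose $p\le1/(2A)$ so small that $c_p(a)\ge(\rho/\sigma)pa$ for $a\le A$. Define

$$f(L)=\max_{a\le L}\phi_p(a),\qquad F(L)=\sum_{a=1}^Lf(a),\qquad \mu_L=\frac{F(L)}{f(L)}\ge1.$$

We show by induction that

$$\mu_L-\frac1{\mu_L}\ge y_L:=\frac{L-1}\sigma\qquad(1\le L\le A). \tag{5}$$

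The case $L=1$ is an equality. If $f(L)>f(L-1)$, Lemma 4 gives $\nu-1/\nu\ge y_L$, and $\mu_L\ge\nu$. If $f(L)=f(L-1)$, then $\mu_L=\mu_{L-1}+1$, so the left side of (5) increases by at least $1>1/\sigma$.

Inequality (5) implies $\mu_L-1\ge\max(y_L/2,\;y_L-1)$. For $L\ge2$, we obtain

$$\frac{F(L)}{F(L-1)}=1+\frac1{\mu_L-1}\le1+\frac\sigma L+O(L^{-2}).$$

Here and below, the implied constants depend only on $\sigma$. Multiplying gives $F(A)\le O(A^\sigma)\phi_p(1)$. Since $\mu_A\ge y_A$,

$$f(A)\le O(N^{\sigma-1})\,\phi_p(1).$$

As $\sigma-1<2$, this contradicts Lemma 5 for large $N$. ∎

## V. A Matching Guarantee for the Whittle Index

### A. A Single-Link Inequality

Let $c$ be any nondecreasing concave function on the nonnegative integers with $c(0)=0$. Let $\beta\in(0,1]$, and define $W$ by (3). Put

$$z_n=\sum_{j=0}^{n-1}\beta^j,\qquad \Gamma(n)=\sum_{a=1}^{n-1}\beta^{a-1}c(a).$$

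These are the discounted length and error of a gap of $n$ steps between observations. The next lemma compares a gap $P$ of the index policy with a gap $n$ of a competitor.

**Lemma 6.** For all integers $P,n\ge1$,

$$z_n\big[\Gamma(P)+\beta^{P-1}W(P)\big]\le3z_P\,\Gamma(n)+\beta^{n-1}\sum_{a=1}^P\beta^{a-1}W(a). \tag{6}$$

*Proof:* Let $\Delta_i=c(i)-c(i-1)$, $\delta_i=\beta^{i-1}\Delta_i$ and $g_a=\sum_{i=1}^a\delta_i$. The sequences $\Delta_i$ and $\delta_i$ are nonnegative and nonincreasing. We use throughout that $z_{i+j}=z_i+\beta^iz_j$, that $z_k\le k$, and that $z_j\ge(j/k)z_k$ for $j\le k$.

Exchanging the order of summation gives $W(a)=\sum_{i\le a}\Delta_iz_i$ and $\Gamma(a)=\sum_{i\le a}\delta_iz_{a-i}$. Hence

$$\Gamma(P)+\beta^{P-1}W(P)=z_Pg_P=\sum_{a=1}^P\beta^{a-1}(g_a+\Delta_az_{a-1}), \tag{7}$$

where the second equality follows by telescoping. The left side of (6) minus the right side is therefore $\sum_{a\le P}\beta^{a-1}B(a)$, with

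$$B(a)=z_nz_{a-1}\Delta_a-2\Gamma(n)-H(a),\qquad H(a)=\Gamma(n)+\beta^{n-1}W(a)-z_ng_a.$$

By (7), $H(n)=0$. Also $H(i)-H(i-1)=\Delta_i(\beta^{n-1}z_i-\beta^{i-1}z_n)$. Summing these increments gives

$$H(n-d)=\sum_{j=0}^{d-1}\delta_{n-j}z_j,\qquad H(n+d)=\beta^{n-1}\sum_{j=1}^d\Delta_{n+j}z_j.$$

By Chebyshev's sum inequality,

$$\Gamma(n)\ge\frac{z_n}n\sum_{i=1}^{n-1}\delta_i(n-i)\ge\frac12z_ng_{n-1}.$$

Consequently,

$$B(a)\le z_n(\Delta_az_{a-1}-g_{n-1})-H(a). \tag{8}$$

Set $\kappa=\delta_nz_n/n$ and $Q(a)=(a-n)(3n-1-a)/2$.

*Case $a=n-d$ with $0\le d<n$.* Here $\Delta_az_{a-1}\le g_{a-1}\le g_{n-1}-d\delta_n$, and $H(a)\ge\kappa\,d(d-1)/2$. By (8),

$$B(a)\le-\kappa\Big(nd+\frac{d(d-1)}2\Big)=\kappa Q(a).$$

*Case $a=n+d$ with $d\ge1$.* Here $\Delta_az_{a-1}\le g_{n-1}+\beta^{n-1}\Delta_az_d$, and $H(a)\ge\beta^{n-1}\Delta_az_d(d+1)/2$. By (8),

$$B(a)\le\beta^{n-1}\Delta_az_d\Big(z_n-\frac{d+1}2\Big)\le\beta^{n-1}\Delta_az_d\,\frac{z_n}n\Big(n-\frac{d+1}2\Big)\le\kappa\max(Q(a),0).$$

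The negative values $Q(1),\dots,Q(n-1)$ sum to $-n(n-1)(2n-1)/3$. The positive values of $Q$ all come later, and they sum to $n(n-1)(2n-1)/3$. So every partial sum of $B$ is nonpositive. Since $\beta^{a-1}$ is positive and nonincreasing, summation by parts gives $\sum_{a\le P}\beta^{a-1}B(a)\le0$. ∎

### B. The Guarantee

**Theorem 2.** Consider any network of symmetric links, any $K$, any $\beta\in(0,1]$ and any policy $\pi$. From the known start,

$$C_{\beta,T}(\pi^W)\le3\,C_{\beta,T}(\pi)+\beta^{T-1}\sum_eW_e(\infty)\qquad\text{for all }T. \tag{9}$$

In particular, $C_{\beta,\infty}(\pi^W)\le3\,C_{\beta,\infty}(\pi)$ when $\beta<1$.

From the equilibrium start, (9) holds with a further additive constant independent of $\beta$, $T$ and $\pi$. For $\beta=1$, we therefore have $\bar C(\pi^W)\le3\bar C^*$ from either start.

*Proof:* Begin with the known start. Fix a run of $\pi^W$, with observed link sets $E_1,\dots,E_T$ and indices $w_e(t)$. Fix also any run of $\pi$, with observed link sets $E'_1,\dots,E'_T$. Let $\alpha_e$ and $\alpha'_e$ be the discounted sums of the conditional errors of link $e$ in the two runs. Put

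$$s_e=\sum_{t:\,e\in E_t}\beta^{t-1}w_e(t),\qquad \omega_e=\sum_{t=1}^T\beta^{t-1}w_e(t),\qquad r_e=\sum_{t:\,e\in E'_t}\beta^{t-1}.$$

Cut $\{1,\dots,T\}$ after each observation of $e$ by $\pi^W$. On a piece $\{u+1,\dots,u+P\}$, the ages are $1,\dots,P$. The piece contributes at most $\beta^u[\Gamma(P)+\beta^{P-1}W(P)]$ to $\alpha_e+s_e$. This includes an unfinished last piece, because $c(P)\le W(P)$. Multiply (6) by $\beta^u$ and sum over the pieces. For every $n$, this gives

$$z_n(\alpha_e+s_e)\le3z_T\Gamma(n)+\beta^{n-1}\omega_e.$$

Now cut $\{1,\dots,T\}$ after each observation of $e$ by $\pi$. Apply the last inequality to each piece $\{u+1,\dots,u+n\}$, multiply by $\beta^u$, and sum:

$$z_T(\alpha_e+s_e)\le3z_T\alpha'_e+(r_e+\beta^{T-1})\,\omega_e. \tag{10}$$

The term $\beta^{T-1}$ allows for an unfinished last piece.

Exact coverage gives $\sum_{e\in E_t}w_e(t)\ge\sum_{e\in E'_u}w_e(t)$ for all $t$ and $u$. Multiplying by $\beta^{t-1}\beta^{u-1}$ and summing yields $z_T\sum_es_e\ge\sum_er_e\omega_e$. Sum (10) over $e$, cancel these terms, and use $\omega_e\le z_TW_e(\infty)$. Taking expectations proves (9).

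For the equilibrium start, repeat the argument with fictitious ages, computed as if every link had been observed at time 0. This can only lower the error of $\pi$. At time $t$, it lowers the error of $\pi^W$ by at most $\sum_e\lambda_e^t/2$. The coverage inequality at time $t$ holds up to a loss of

$$\sum_e\big(W_e(\infty)-W_e(t)\big)\le\sum_e\sum_{i>t}i\,\lambda_e^{i-1}.$$

Both corrections are summable over $t$, uniformly in $\beta$. ∎

*Remarks:* Theorems 1 and 2 show that the Whittle index has the best worst-case long-run ratio among all link indices. The proof of Theorem 2 uses only that the family of observable link sets is fixed over time, so it also covers link sampling and subgraph sampling.

The additive constant for the equilibrium start cannot be dropped. Take $K=1$, $D\ge3$ and $\beta=1-D^{-2}$. Let the network be a star of $D$ links with flip probability $1/D$, plus an isolated link with flip probability $q\to0$. The center initially has weight at most $D^2/4$, while the index of the isolated link tends to $D^2/2$. So $\pi^W$ incurs error $D/2$ in the first step. Sampling the center, then the isolated link, and then the center forever costs at most $3/2+o(1)$.

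### C. Asymmetric Links

Suppose now that link $e$ has transition probabilities $0<p^e_{01}\le p^e_{11}<1$, in the notation of [1]. Let $x_e$ be its equilibrium probability of being ON, and put $y_e=\min(x_e,1-x_e)$ and $\lambda_e=p^e_{11}-p^e_{01}$.

**Corollary 1.** Define indices by (3) with $\beta=1$ and $\tilde c_e(a)=y_e(1-\lambda_e^a)$. From equilibrium beliefs, exact coverage of these indices with a fixed tie-breaking order satisfies $\bar C\le6\max_e(1-y_e)\,\bar C^*$.

*Proof:* At age $a$, the belief lies between $x_e(1-\lambda_e^a)$ and $1-(1-x_e)(1-\lambda_e^a)$. So under any policy, the conditional MAP error is at least $\tilde c_e(a)$.

The stated policy follows a deterministic schedule. Its error at age $a$ is at most that of repeating the last observation, which is $2x_e(1-x_e)(1-\lambda_e^a)=2(1-y_e)\tilde c_e(a)$. The bound also holds at age $\infty$, where the error is $y_e$. The proof of Theorem 2 applies unchanged to the costs $\tilde c_e$, and the claim follows. ∎

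## VI. Tightness from Known Initial States

The trap in Section IV relies on initial uncertainty. We now build an example without it, first for general subsets and then for node sampling.

### A. Subset Tests

In the model of [3], there are finitely many elements with weights $w_e>0$, and a family of subsets, called *tests*, that covers them. One test is performed per step, and it observes its elements. All ages start at 1. The *cost* of a schedule is the long-run average of $\sum_ew_ea_e(t)$. For eventually periodic schedules, this is the weighted mean detection time of [3].

The *$\psi$-rule* performs a test $s$ with the largest *score* $\sum_{e\in s}w_e\psi(a_e(t))$. The Kuhn–Tucker scheduler of [3] is the case $\psi(a)=a^2$.

**Lemma 7.** Let $\psi(a)=a^2$ or $\psi(a)=a(a+1)$, and let $\rho<3$. There is an instance on which the $\psi$-rule never meets a tie, is eventually periodic with bounded ages, and costs more than $\rho$ times as much as some periodic schedule. The cost comparison also holds if $a_e(t)-1$ is charged in place of $a_e(t)$.

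*Proof:* We prescribe a round robin whose period drifts from $n$ to $3n$. We show that it nearly maximizes the score at every step, and then add cheap elements that enforce it exactly.

*1) The schedule.* Let $m$ be a large integer and $n=m^2$. All implied constants are absolute. For $n\le k\le3n$, *lap* $k$ consists of tests $(k,1),\dots,(k,k)$. The prescribed schedule $s_1,s_2,\dots$ performs laps $n,n+1,\dots,3n$, and then repeats lap $3n$ forever.

Number the tests $1,\dots,\tau$ in order of first use. The successor of $s$ is $s^+=s+1$, except that $\tau^+=\tau-3n+1$. Note that $s_t\equiv t\pmod3$.

*2) Main elements.* Let $U$ be uniform on $\{0,\dots,m-1\}$, and let $\xi_0,\xi_1,\dots$ be uniform on $(0,1]$, all independent. Put $x_k=\xi_{\lfloor(k+U)/m\rfloor}$. A random element belongs to test $(k,j)$ exactly when $\lceil kx_k\rceil=j$. Create one element for each membership pattern of positive probability, with that probability as its weight.

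Each test of lap $k$ then has main weight $1/k$. Every main element is observed once per lap, so its age is at most $6n$. We claim that, counting only main elements,

$$\text{score of }s\le\text{score of }s_t+O(m)\qquad\text{for every time }t\text{ and test }s. \tag{11}$$

The two choices of $\psi$ give scores that differ by $O(1)$, so take $\psi(a)=a^2$. During the first lap, all ages are at most $t$ and the elements of $s_t$ have age $t$. No test has main weight above $1/n$, so (11) holds.

Now let $s_t=(k,j)$ lie in a later lap. Let $\tilde a\in\{1,\dots,k\}$ be congruent to $j-\lceil kx_k\rceil$ modulo $k$. Then $\tilde a$ is uniform, and it equals $k$ on $s_t$.

The true age differs from $\tilde a$ by at most 1, unless the current and preceding laps use different $\xi$'s. That event depends only on $U$ and has probability at most $1/m$. Each $x_i$ is uniform given $U$, so the event meets any test in weight at most $1/(mn)$. Hence the score of any test $s$ is

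$$\mathbb E[\tilde a^2I_s]+O(1)+O\big(n^2/(mn)\big)=\mathbb E[\tilde a^2I_s]+O(m),$$

where $I_s$ indicates membership in $s$. There are three cases.

- For $s=s_t$, the expectation equals $k$.
- For $s$ in a lap $i>k-m$, it is at most $k^2/i\le k+O(m)$.
- For $s$ in a lap $i\le k-m$, the variables $x_i$ and $x_k$ are independent. The expectation is $(k+1)(2k+1)/(6i)\le k+O(1)$, because $k\le3n\le3i$.

This proves (11).

*3) Clock elements.* Let $w=m^{3/2}$, and add two families of elements.

- For each residue $r$ modulo 3, add an element of weight $w$ that belongs to the tests $s\equiv r$.
- For each $b\in\{0,1\}^\tau$, add an element of weight $w2^{-\tau}$ that belongs to every test $s$ except those with $b_s=1$ and $b_{s^+}=0$.

Fix $t\ge2$ and put $u=s_{t-1}$. In the first family, the element of $s_t$ has the largest age, so no test scores more than $s_t$ there.

No element of the second family is missed by both a test and its successor. Such an element therefore has age 2 if $u$ missed it, and age 1 otherwise. This family gives test $s$ the score

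$$w\Big[\tfrac34\psi(1)+\big(\psi(2)-\psi(1)\big)\big(\tfrac14-\theta(s,u)\big)\Big],$$

where $\theta(s,u)$ is the fraction of the family missed by both $s$ and $u$. We have $\theta(s_t,u)=0$, so again no test scores more than $s_t$.

Let $s\ne s_t$. If $s^+\ne u$, the conditions $b_s=b_u=1$ and $b_{s^+}=b_{u^+}=0$ are consistent, so $\theta(s,u)\ge1/16$. If $s^+=u$, then $t\ge3$ and $s\equiv t-2\pmod3$, so the first family favors $s_t$ by $w(\psi(3)-\psi(2))$. In both cases the clock elements give $s_t$ a lead of at least $w/8$. By (11), for large $m$ its total lead is at least 1 at every $t\ge2$.

At $t=1$, all clock scores are equal and the tests of lap $n$ tie for the maximum. Increase the weight of one main element of test 1 by a positive amount less than $1/\psi(6n)$. This breaks the tie and changes no later decision. The $\psi$-rule now follows the prescribed schedule.

*4) Costs.* The prescribed schedule costs at least $3n/2$. Repeating lap $n$ forever gives the main elements mean age $(n+1)/2$ and keeps all clock ages at most 5, so it costs $n/2+O(w)$. Charging $a_e(t)-1$ changes either cost by $O(w)$. Since $w=o(n)$, the ratio exceeds $\rho$ for large $m$. ∎

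**Theorem 3.** The Kuhn–Tucker scheduler, started with all ages equal to 1 and using a fixed tie-breaking order, has worst-case ratio exactly 3 for the weighted mean detection time.

*Proof:* Lemma 7 gives the lower bound.

By [3, Lemma 3.1 and Theorem 3.3], there is a distribution on tests for which $\sum_ew_e/Q_e$ is at most twice the optimal cost, where $Q_e$ is the probability that the drawn test contains $e$. For every integer $P\ge1$, the AM–GM inequality gives

$$\sum_{a=1}^Pa+\frac{P^2}2=P\Big(P+\frac12\Big)\le\frac{3P}{2Q_e}+\frac{Q_eP(P+\frac12)^2}6\le\frac{3P}{2Q_e}+\frac{Q_e}2\sum_{a=1}^Pa^2.$$

Multiply by $w_e$, and sum over all elements and their gaps up to time $T$, including unfinished gaps. The terms $P^2/2$ total at least half the sum of the chosen scores. The last terms total half the sum of the mean scores of a drawn test, which is no larger. So the average weighted age up to any time $T$ is at most $\frac32\sum_ew_e/Q_e$, which is at most three times the optimum.

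This bound also forces some age vector to recur. The schedule is thus eventually periodic, and its cost equals its weighted mean detection time. ∎

### B. Node Sampling

**Theorem 4.** For every $\rho<3$, there are a network of symmetric links, a budget $K$ and $\beta_0<1$ such that, from the known start,

$$C_{\beta,\infty}(\pi^W)>\rho\inf_\pi C_{\beta,\infty}(\pi)\qquad\text{for all }\beta\in[\beta_0,1).$$

On the same network, $\bar C(\pi^W)>\rho\,\bar C^*$ for $\beta=1$.

*Proof:* Take the instance of Lemma 7 with $\psi(a)=a(a+1)$, and suppose it has $\tau$ tests and $\ell$ elements. We encode its tests as minimum vertex covers.

Form a clique with one node per test. For each element $e$, add two adjacent nodes $e^{\rm in}$ and $e^{\rm out}$. Join test node $s$ to $e^{\rm in}$ if $e\in s$, and to $e^{\rm out}$ otherwise. Call all these links *fast* and give them flip probability $1/2$, so that their index is always $1/2$. Attach to each $e^{\rm in}$ one pendant *slow* link with flip probability $\epsilon w_e$. Let $K=\tau-1+\ell$.

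A set of $K$ nodes covering every fast link must omit exactly one test node $s$ and contain exactly one node of each pair. The choice of $s$ determines those nodes, and each $s$ gives such a cover. This cover observes the slow link of $e$ exactly when $e\in s$. As long as the slow links have total index below $1/2$, $\pi^W$ chooses one of these covers.

By (2) and (3), for each fixed $a$,

$$W_e(a)/\epsilon\to w_e\,a(a+1)/2\qquad\text{as }(\epsilon,\beta)\to(0,1).$$

The schedule of Lemma 7 visits finitely many age vectors and has no ties. Hence $\pi^W$ follows it for all small $\epsilon$ and all $\beta\le1$ close to 1.

Under both schedules of that lemma, the fast links cause no error. As $\epsilon\to0$, the long-run error divided by $\epsilon$ tends to the average of $\sum_ew_e(a_e(t)-1)$. Fix $\epsilon$ small enough that the ratio of the two long-run errors exceeds $\rho$. For each of these two fixed, eventually periodic schedules, $(1-\beta)C_{\beta,\infty}$ tends to the long-run error as $\beta\to1$. This proves both claims. ∎

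## VII. Conclusion

For symmetric Markov links, the node sampling policy of [1] with exact coverage has worst-case long-run error ratio exactly 3. No positive index of flip probability and age does better. The loss therefore comes from covering link indices that ignore the topology, and the Whittle index is a worst-case optimal choice within that design.

Two questions remain open. One is the worst-case ratio of the original Whittle rule on asymmetric links, where Corollary 1 bounds only a variant. The other is the best ratio that an efficient policy can achieve when its link weights may depend on the base network.
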